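# On the total mass needed to approximate Pitman–Yor models by mixtures of Dirichlet processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Pitman–Yor prior with discount $\sigma\in(0,1)$ and nonatomic base distribution. The law of $n$ observations is to be approximated in total variation by that of a mixture of Dirichlet processes whose parameters have total mass at most $M$. It is shown that (i) the least possible error drops from one to zero at $M\sim\{\sigma/(4\tau_\sigma)\}\,n\log n$, where $\tau_\sigma$ is the positive zero of ${}_1F_1(-\sigma;1-\sigma;\cdot)$; (ii) for $n\log n\ll M\ll n^2$ this error is $\exp\{-(2\tau_\sigma+o(1))M/n\}$; and (iii) a mass of order $n^2$ is necessary and sufficient for exact agreement. The lower bound in (i) holds for every prior carried by discrete distributions with a power law of index $\sigma$.

*Key words and phrases.* Mixture of Dirichlet processes, adequacy, Pitman–Yor process, total mass, Bernstein function, Meixner polynomials.

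## 1. Introduction

Suppose that $X_1,X_2,\dots$ are i.i.d. given $P$, and that $P$ has prior $\mathcal Q$. The first $n$ observations then have the law $\mathcal Q^{(n)}=\int P^n\,\mathcal Q(dP)$. A prediction problem involving at most $n$ observations, past and future together, depends on the prior only through this law.

Ferguson [6] introduced the Dirichlet process priors $\mathcal D(\alpha)$, and Antoniak [1] their mixtures (MDP's). Dalal and Hall [4] proved that MDP's are *adequate*: every prior is a weak limit of them. Their approximations let the total mass $|\alpha|$ tend to infinity, and they left open the rates of convergence and the choice of efficient approximating sequences. A large mass has a statistical cost, since the posterior mean under $\mathcal D(\alpha)$ gives the empirical distribution a weight of only $n/(|\alpha|+n)$. It is therefore natural to ask how much mass adequacy requires.

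Let $\mathrm{MDP}(M)$ be the class of all priors $\int\mathcal D(\alpha)H(d\alpha)$ with $0<|\alpha|\le M$ a.s. $[H]$. No other restriction is put on $H$. With $\|\cdot\|$ denoting the supremum over events, define

$$\Delta_{\mathcal Q}(n,M)=\inf\{\|\mathcal Q^{(n)}-\Pi^{(n)}\|:\Pi\in \mathrm{MDP}(M)\}.\tag{1}$$

The closest earlier work is that of Regazzini and Sazonov [15]. They constructed MDP's within a prescribed Prohorov distance of a given prior, and obtained error estimates for posterior and predictive distributions. Diaconis and Ylvisaker [5] treated mixtures of conjugate priors in parametric problems. Arbel, De Blasi and Prünster [2] approximated the Pitman–Yor process by truncation, which limits the number of atoms and not the mass. We know of no earlier determination of even the order of the mass needed for this process.

For priors on continuous distributions, (1) is a birthday problem (Section 5). The discrete case is more delicate. For $0<\sigma<1$ define $\tau_\sigma>0$ and $\kappa_\sigma$ by

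$$\sum_{i\ge1}\frac{\sigma}{i-\sigma}\,\frac{\tau_\sigma^{\,i}}{i!}=1,\qquad \kappa_\sigma=\frac{\sigma}{4\tau_\sigma}.\tag{2}$$

For instance, $\tau_{1/2}\approx0.854$ and $\kappa_{1/2}\approx0.146$.

We show that if $\kappa<\kappa_\sigma$, then $\Delta_{\mathcal Q}(n,\kappa n\log n)\to1$ for every prior on discrete power laws of index $\sigma$. The constant is best possible. If $\kappa>\kappa_\sigma$, the error tends to zero for the Pitman–Yor prior with discount $\sigma$ and nonatomic base, and for every prior absolutely continuous with respect to it. For the Pitman–Yor prior itself we also find the exponential rate of the error when $n\log n\ll M\ll n^2$, and we show that the error first vanishes at a mass of order $n^2$. By contrast, the mixtures $\int\mathcal D(MP)\mathcal Q(dP)$ used in [4] have an error of order at least $1/M$.

The scale $n\log n$ is familiar as the limit of extrapolation in the unseen species problem (Orlitsky, Suresh and Wu [10]). Our use of the three lines theorem follows the complex-analytic approach to that problem in Polyanskiy and Wu [14]. The constant (2) comes from an extremal problem for Bernstein functions, which is solved in Section 3 by Gauss quadrature.

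## 2. Preliminaries

The sample space is an uncountable Polish space, and $G$ is a nonatomic probability measure on it. We fix $0<\sigma<1$ and $\theta>-\sigma$, and put $\beta=\theta/\sigma$. Rising and falling factorials are written $(a)_j$ and $a^{\downarrow j}$. The positive constants $c,C$ depend only on parameters held fixed and may change from line to line. The mass $M$ may depend on $n$, and all limit statements apply equally along subsequences.

Let $f\ge0$ be a function of $m$ observations with $0<E_\Pi f<\infty$, and let $\Pi_f$ be the prior proportional to $(\int f\,dP^m)\,\Pi(dP)$. The posterior of $\mathcal D(\alpha)$ is $\mathcal D(\alpha+\sum\delta_{X_i})$. Hence $\Pi\in\mathrm{MDP}(M)$ implies $\Pi_f\in\mathrm{MDP}(M+m)$. Taking $f=1$ and letting $m$ depend on $\alpha$, we also see that every member of $\mathrm{MDP}(M)$ has a representation with $M-1<|\alpha|\le M$.

Ties among $X_1,\dots,X_n$ induce a partition of $\{1,\dots,n\}$. Call a prior *$G$-labelled* if, for each $n$, the distinct values are i.i.d. $G$ given this partition. For two such priors, the distance between the sampling laws equals the distance between the laws of the partitions.

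Throughout, $\mathcal Q_0$ is the Pitman–Yor prior with parameters $(\sigma,\theta,G)$. We use the following facts from [12] and [13]. The prior is $G$-labelled, and a given partition with block sizes $n_1,\dots,n_k$ has probability proportional to

$$\Gamma(k+\beta)\prod_{l=1}^k n_l!\,s_{n_l},\qquad s_j=\frac{\sigma(1-\sigma)_{j-1}}{j!}.\tag{3}$$

Here $\sum_{j\ge1}s_j=1$ and $s_j\asymp j^{-1-\sigma}$. The mass $P\{X_1\}$ has the $\mathrm{Beta}(1-\sigma,\theta+\sigma)$ law. The ranked atoms satisfy $p_l\sim Zl^{-1/\sigma}$ a.s., with $0<Z<\infty$.

By (3), the block sizes listed in random order equal $(n_1,\dots,n_k)$ with probability

$$b_{n,k}\prod_l s_{n_l},\qquad\text{where } n^{-C}\le b_{n,k}\le n^C\quad(n\ge2).\tag{4}$$

Indeed $b_{n,k}$ is $\Gamma(k+\beta)/k!$ divided by a normalizing sum, and that sum lies between $\Gamma(1+\beta)s_n$ and $\sum_{k\le n}\Gamma(k+\beta)/k!$.

**Definition.** A discrete $P$ with atom sizes $p_l$ is a *power law of index $\sigma$* if $\sum_l(1-e^{-tp_l})$ is regularly varying with index $\sigma$ as $t\to\infty$.

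This is equivalent to the same condition on $\#\{l:p_l>1/t\}$; see [7]. Thus $\mathcal Q_0$ is carried by such laws.

Let $K_{r,i}$ be the number of values occurring at least $i$ times among $X_1,\dots,X_r$, and put $K_n=K_{n,1}$. The i.i.d. case of the next lemma is well known (see [3]).

**Lemma 1.** *If the observations are i.i.d., or are sampled from a single Dirichlet process, then $\operatorname{Var}K_{r,i}\le EK_{r,i}$.*

**Proof.** Divide the sample space into finitely many cells. Given that one cell receives $j$ observations, the count in another is binomial or beta-binomial with $r-j$ trials, and its other parameters do not depend on $j$. It is therefore stochastically decreasing in $j$. So the indicators that the cells receive at least $i$ observations have nonpositive covariances, and the variance of their sum is at most its mean. Now refine the cells so as to separate points, and use bounded convergence. ∎

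We need three groups of classical facts from analysis.

(a) A *Bernstein function* is a function $\varphi:(0,\infty)\to[0,\infty)$ whose derivative is the Laplace transform of a positive measure on $[0,\infty)$. It extends analytically to $\operatorname{Re}v>0$, with $|\varphi(v)|\le C(1+|v|)$. Mixtures and pointwise limits of Bernstein functions, when finite, are Bernstein functions [16, Chapter 3].

(b) If $F$ is bounded and analytic in $\operatorname{Re}s>0$, and $F(s)=O(e^{-\varepsilon s})$ as $s\to+\infty$ through real values, then $|F(s)|\le Ce^{-\varepsilon\operatorname{Re}s}$. This is the Phragmén–Lindelöf theorem, applied to $e^{\varepsilon s}F(s)$ in each of the two quadrants.

(c) For $0<b\le1$ and $0<z<1$, the Meixner polynomials

$$\mu_k(x;b,z)=\sum_{i=0}^k\frac{(-k)_i(-x)_i}{(b)_i\,i!}\,(1-1/z)^i$$

are orthogonal for the weights $(b)_jz^j/j!$, $j\ge0$. In the three-term recurrence for the orthonormalized polynomials, the $k$th coefficients are at most $C(k+1)/(1-z)$ in modulus. The functions $e_k(x)=(1-z^2)^{1/2}z^{k+x}\mu_k(x;1,z^2)$ are orthonormal in $\ell^2\{0,1,\dots\}$, and

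$$\sum_{k\ge0}e_k(x)t^k=\frac{(1-z^2)^{1/2}}{1-zt}\Big(\frac{z-t}{1-zt}\Big)^x,\qquad x\ge0,\ |t|<z.\tag{5}$$

See [9, Section 9.10]. By the general theory [17, Chapter III], the zeros of $\mu_d$ are simple and positive, and an integer lies strictly between any two of them. They carry a positive measure, the *Gauss measure*, whose moments agree with those of the weights through order $2d-1$.

## 3. Some results on Bernstein functions

Under an MDP of large mass $M$, the expected number of distinct values among $wM$ observations is nearly a Bernstein function of $\log(1+w)$. Under a power law it is nearly a multiple of $w^\sigma$. In this section we determine how closely two such functions can agree near $w=0$.

**Definition.** A Bernstein function $\varphi$ *attains* $\varepsilon>0$ if $\psi(w)=\varphi(\log(1+w))$ satisfies

$$\psi(w)-w^\sigma=O(e^{-\varepsilon/w})\qquad\text{as } w\downarrow0.$$

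Let $\pi$ be the measure with mass $(1-\sigma)_j/j!\asymp(1+j)^{-\sigma}$ at each integer $j\ge0$. Then $\int e^{-vx}\pi(dx)=(1-e^{-v})^{\sigma-1}$. To a Bernstein function $\varphi$ we associate the positive measure $\tilde\pi$ on $[\sigma,\infty)$ and the function $R$ defined by

$$\varphi'(v)=\sigma\int e^{-(x-\sigma)v}\,\tilde\pi(dx),\qquad R(w)=\int(1+w)^{-x}(\pi-\tilde\pi)(dx).$$

Differentiation gives

$$\sigma w^{\sigma-1}-\psi'(w)=\sigma(1+w)^{\sigma-1}R(w),\qquad\operatorname{Re}w>0.\tag{6}$$

**Lemma 2.** *If $\varphi$ attains $\varepsilon$, then*

$$|R(w)|\le C(\operatorname{Re}w)^{-2}e^{-\varepsilon\operatorname{Re}(1/w)}\qquad(\operatorname{Re}w>0,\ |w|\le1).$$

**Proof.** By (a), $(\psi(w)-w^\sigma)/(1+w)$ is bounded in the right half-plane. By (b), with $s=1/w$, its modulus is at most $Ce^{-\varepsilon\operatorname{Re}(1/w)}$. On the disc with center $w$ and radius $(\operatorname{Re}w)^2/2$, the reciprocal of the variable differs from $1/w$ by at most 1. Cauchy's estimate on this disc and (6) give the result. ∎

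**Theorem 1.** (i) *Every positive $\varepsilon<4\tau_\sigma$ is attained by a Bernstein function for which $\tilde\pi$ is carried by $[\sigma',\infty)$, for some $\sigma'\in(\sigma,1)$, and $\int(1+x)^{-1}\tilde\pi(dx)<\infty$.*

(ii) *No Bernstein function attains any $\varepsilon>4\tau_\sigma$.*

**Proof.** For $\tau>0$ and an integer $d\ge1$, put $z=d/(d+\tau)$ and $\pi_d(dx)=z^x\pi(dx)$. The $d$th orthogonal polynomial for $\pi_d$ is

$$\omega_d(x)=\mu_d(x;1-\sigma,z)=\sum_i\frac{(-x)_i}{(1-\sigma)_i}\,\frac{d^{\downarrow i}}{d^i}\,\frac{\tau^i}{i!}.$$

As $d\to\infty$ it converges pointwise to $\omega(x)={}_1F_1(-x;1-\sigma;\tau)$. Since $(-\sigma)_i/(1-\sigma)_i=-\sigma/(i-\sigma)$, equation (2) shows that $\omega(\sigma)$ has the sign of $\tau_\sigma-\tau$.

(i) Take $\varepsilon/4<\tau<\tau_\sigma$, and choose $\sigma'\in(\sigma,1)$ with $\omega(\sigma')>0$. For large $d$, the polynomial $\omega_d$ is positive at $0$ and at $\sigma'$. It has at most one zero in $(0,1)$, counted with multiplicity, and hence none in $[0,\sigma']$. So its Gauss measure $\tilde\pi_d$ is carried by $[\sigma',\infty)$.

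Interpolate $e^{-vx}$ and its first derivative at the zeros of $\omega_d$ by a polynomial of degree at most $2d-1$. The interpolant lies below $e^{-vx}$, because the derivative of order $2d$ is positive. Therefore

$$D_d(v)=\int e^{-vx}(\pi_d-\tilde\pi_d)(dx)\ge0.$$

For $\lambda>0$, the function $\{\omega_d(-\lambda)^2-\omega_d(x)^2\}/(x+\lambda)$ is a polynomial of degree $2d-1$. It follows that

$$\omega_d(-\lambda)^2\int_0^\infty e^{-\lambda v}D_d(v)\,dv=\int\frac{\omega_d(x)^2}{x+\lambda}\,\pi_d(dx).$$

The right side decreases in $\lambda$. At $\lambda=1$ the left side is at most $\omega_d(-1)^2\int(1+x)^{-1}\pi(dx)\le C$. Thus both sides are at most $C$ for all $\lambda\ge1$.

The Laplace transforms of the $\tilde\pi_d$ are bounded by that of $\pi$. Along a subsequence they therefore converge to the transform of a positive measure $\tilde\pi$ on $[\sigma',\infty)$. Put $D(v)=\int e^{-vx}(\pi-\tilde\pi)(dx)$. Then $D\ge0$, which also gives $\int(1+x)^{-1}\tilde\pi(dx)<\infty$.

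For $\lambda\ge1$, Stirling's formula gives

$$\omega(-\lambda)\ge\sum_i\frac{(\lambda\tau)^i}{(i!)^2}\ge c\lambda^{-1/2}e^{2\sqrt{\lambda\tau}}.$$

Hence, by Fatou's lemma,

$$\int_0^vD(y)\,dy\le e^{\lambda v}\int_0^\infty e^{-\lambda y}D(y)\,dy\le C\lambda\, e^{\lambda v-4\sqrt{\lambda\tau}}.$$

For small $v$ take $\lambda=4\tau/v^2$. The Bernstein function associated with $\tilde\pi$ and vanishing at $0$ then satisfies

$$0\le(e^v-1)^\sigma-\varphi(v)=\sigma\int_0^ve^{\sigma y}D(y)\,dy\le Cv^{-2}e^{-4\tau/v}.$$

Since $4\tau>\varepsilon$, it attains $\varepsilon$.

(ii) Suppose that $\varphi$ attains $\varepsilon$, and take $\tau_\sigma<\tau<\varepsilon/4$. Choose $\sigma'\in(0,\sigma)$ with $\omega(\sigma')<0$. For large $d$, the polynomial $\omega_d$ has a zero $x_d\in(0,\sigma')$. Let $h_d$ be $\omega_d(x)/(x-x_d)$, normalized in $L^2(\pi_d)$, and put

$$F_d(x)=(x-\sigma)\,h_d(x)^2z^x.$$

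Orthogonality gives $\int(x-x_d)h_d^2\,d\pi_d=0$, so that $\int F_d\,d\pi=x_d-\sigma$. As $F_d\ge0$ on $[\sigma,\infty)$,

$$\int F_d\,d(\pi-\tilde\pi)\le\sigma'-\sigma<0.\tag{7}$$

We obtain a contradiction by showing that this integral tends to zero.

Write $F_d=\sum_{k<2d}a_ke_k$. The coefficients grow at most polynomially, since

$$|a_k|\le\sum_j|F_d(j)|\le C\int(1+x)^2h_d^2\,d\pi_d\le Cd^4.$$

The second inequality uses $\pi\{j\}\ge c/(1+j)$, and the third uses the three-term recurrence.

By (5), $\int e_k\,d(\pi-\tilde\pi)$ is the coefficient of $t^k$ in

$$\frac{(1-z^2)^{1/2}}{1-zt}\,R(w(t)),\qquad w(t)=\frac{(1-z)(1+t)}{z-t}.$$

Fix $0<r<1$. Uniformly on $|t|\le r$, we have $(d/\tau)w(t)\to(1+t)/(1-t)$. Both this limit and its reciprocal have real part at least $(1-r)/(1+r)$. Lemma 2 and Cauchy's estimate now give

$$\max_{k<2d}\Big|\int e_k\,d(\pi-\tilde\pi)\Big|\le\exp\Big\{d\Big(2\log\frac1r-\frac\varepsilon\tau\,\frac{1-r}{1+r}+o(1)\Big)\Big\}.$$

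Since $\varepsilon/\tau>4$, this is exponentially small when $r$ is close enough to 1. This contradicts (7). ∎

## 4. The total mass required for adequacy

We begin with lower bounds. Fix $0<\delta\le\frac12$, and let $N$ be Poisson with mean $(1-\delta)n$, independent of the observations. Define statistics $T=(T_1,T_2,\dots)$ and a norm by

$$T_i=\sum_{r\le n}\Pr(N=r)K_{r,i},\qquad |T|_\delta=\sum_{i\ge1}(1-\delta)^{i-1}|T_i|.$$

Then $0\le T_i\le n$. Under either hypothesis of Lemma 1,

$$E|T-ET|_\delta\le\delta^{-1}(EK_n)^{1/2}.\tag{8}$$

For a prior $\Pi$ on discrete distributions put

$$\Psi_\Pi(w)=E_\Pi\sum_l(1-e^{-wMp_l}).$$

This function is increasing and concave on $[0,\infty)$. It is analytic in $\operatorname{Re}w>0$, where $|\Psi_\Pi(w)|\le C(1+|w|)\Psi_\Pi(1)$ because $|1-e^{-wy}|\le\min(2,|w|y)$.

**Proposition 1.** *Let $M/n\to\infty$, $M/n^2\to0$ and $\Pi_n\in\mathrm{MDP}(M)$. Let $\mathcal Q_n$ be priors on discrete distributions such that $\Psi_{\mathcal Q_n}(1)\ge1$ for large $n$ and $\Psi_{\mathcal Q_n}(w)/\Psi_{\mathcal Q_n}(1)\to w^\sigma$ for each rational $w>0$. Then*

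$$\liminf\frac nM\log\frac{|E_{\mathcal Q_n}T-E_{\Pi_n}T|_\delta}{\Psi_{\mathcal Q_n}(1)}\ge-\frac{2\tau_\sigma}{(1-\delta)^2}.$$

**Proof.** Put $u=(1-\delta)n/M$ and $u'=(1-\delta)u$. If the assertion fails, there is an $\varepsilon>4\tau_\sigma$ such that the ratio under the logarithm is at most $e^{-\varepsilon/(2u')}$ along a subsequence.

Given $P$, the count of atom $l$ among $N$ observations is Poisson with mean $uMp_l$. Under either prior, therefore,

$$\Psi(u(1-\zeta))=(1-\zeta)\sum_{i\ge1}\zeta^{i-1}EK_{N,i},\qquad|\zeta|<1.\tag{9}$$

Also $0\le EK_{N,i}-ET_i\le E[N;N>n]\le Ce^{-cn}$. This is $O(e^{-\varepsilon/(2u')})$, since $1/u'=o(n)$.

Let $B_n=\Psi_{\mathcal Q_n}(1)+\Psi_{\Pi_n}(1)$ and

$$F_n(s)=\frac{(\Psi_{\mathcal Q_n}-\Psi_{\Pi_n})(\delta u+1/s)}{B_n(1+1/s)}.$$

These functions are uniformly bounded in $\operatorname{Re}s>0$. On the line $\operatorname{Re}s=1/(2u')$ we have $\delta u+1/s=u(1-\zeta)$ with $|\zeta|=1-\delta$, so (9) gives $|F_n(s)|\le Ce^{-\varepsilon/(2u')}$ there. By the three lines theorem,

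$$|F_n(s)|\le Ce^{-\varepsilon s},\qquad 0<s<1/(2u').$$

By concavity we may pass to a further subsequence along which $\Psi_{\Pi_n}/B_n\to\psi$ and $\Psi_{\mathcal Q_n}(w)/B_n\to aw^\sigma$, locally uniformly on $(0,\infty)$. Here $0\le a\le 1$ and $\psi(1)=1-a$. In the limit,

$$|\psi(w)-aw^\sigma|\le C(1+w)e^{-\varepsilon/w}.$$

If $a$ were $0$, concavity would give $\psi(w)\ge w$ on $(0,1)$, contradicting this bound. So $a>0$.

It remains to identify the form of $\psi$. Represent $\Pi_n$ with $M-1<|\alpha|\le M$. Let $\alpha$ have diffuse mass $a_0$ and atom sizes $a_1,a_2,\dots$. If $P\sim\mathcal D(\alpha)$ and $Y$ is an independent gamma variable of shape $|\alpha|$, then $YP$ is a gamma process with parameter $\alpha$. Hence

$$E\,\Psi_{\mathcal D(\alpha)}(wY/M)=a_0\log(1+w)+\sum_{i\ge1}\{1-(1+w)^{-a_i}\},$$

which is a Bernstein function of $\log(1+w)$. By concavity, the left side differs from $\Psi_{\mathcal D(\alpha)}(w)$ by at most

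$$E|Y/M-1|\;\Psi_{\mathcal D(\alpha)}(w)\le2M^{-1/2}\,\Psi_{\mathcal D(\alpha)}(w).$$

Mixing over $\alpha$ and taking the limit, we find that $\psi(w)=\varphi(\log(1+w))$ for a Bernstein function $\varphi$. Then $\varphi/a$ attains $\varepsilon$, contrary to Theorem 1(ii). ∎

**Theorem 2.** *Let $\mathcal Q$ be any prior carried by power laws of index $\sigma\in(0,1)$. If $0<\kappa<\kappa_\sigma$, then $\Delta_{\mathcal Q}(n,\kappa n\log n)\to1$.*

**Proof.** Put $M=\kappa n\log n$, and take $\delta$ so small that

$$(\sigma/2-\delta)/\kappa>2\tau_\sigma/(1-\delta)^2.\tag{10}$$

Write $\Psi_P$ and $E_P$ for the prior degenerate at $P$. For $\mathcal Q$-almost every $P$, we have $\log\Psi_P(1)/\log n\to\sigma$ and $\Psi_P(w)/\Psi_P(1)\to w^\sigma$ for each rational $w>0$. Given $\gamma>0$, Egorov's theorem provides a set $\mathcal G$ with $\mathcal Q(\mathcal G)>1-\gamma$ on which each of these limits is uniform. Consider the event

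$$A_n=\{K_n\le n^{\sigma+\delta},\ \text{and }|T-E_PT|_\delta\le n^{\sigma/2+\delta}\text{ for some }P\in\mathcal G\}.$$

It depends only on the partition of the sample and so is measurable. Uniformly on $\mathcal G$, for large $n$ we have $E_PK_n\le2\Psi_P(1)=n^{\sigma+o(1)}$. Markov's inequality and (8) give $\liminf\mathcal Q^{(n)}(A_n)\ge1-\gamma$.

It suffices to prove that

$$\sup_{|\alpha|\le M}\mathcal D(\alpha)^{(n)}(A_n)\to0.\tag{11}$$

Suppose instead that $\Pi_n=\mathcal D(\alpha_n)$ gives $A_n$ a probability bounded away from zero along a subsequence. By Lemma 1 and Chebyshev's inequality, $E_{\Pi_n}K_n\le2n^{\sigma+\delta}$ eventually. By (8), the event $|T-E_{\Pi_n}T|_\delta\le n^{\sigma/2+\delta}$ then has probability tending to one, so it meets $A_n$. Thus there are $P_n\in\mathcal G$ with

$$|E_{P_n}T-E_{\Pi_n}T|_\delta\le2n^{\sigma/2+\delta}.$$

Since $\Psi_{P_n}(1)=n^{\sigma+o(1)}$, this and (10) contradict Proposition 1. ∎

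We turn to the construction of approximating mixtures. The mixing weights below are modelled on the gamma representations in [13] and [8], with a Lévy measure supplied by Theorem 1(i).

**Proposition 2.** *Fix $0<\varepsilon<4\tau_\sigma$ and $0<\delta\le\frac12$. Let $M/n\to\infty$, and put $u=(1+\delta)n/M$. For large $n$ there are a probability sequence $(\tilde s_j)_{j\ge1}$ with*

$$\sup_j|\log(\tilde s_j/s_j)|\le\eta:=Cu^{-5}e^{-\varepsilon/(2u)}$$

*and a $G$-labelled $\Pi\in\mathrm{MDP}(M)$ such that*

$$\|\mathcal Q_0^{(n)}-\Pi^{(n)}\|\le E_{\mathcal Q_0}|e^\ell-1|+e^{-cn},\qquad \ell=\sum_{l=1}^k\log(\tilde s_{n_l}/s_{n_l}).\tag{12}$$

**Proof.** Let $\tilde\pi$ and $R$ correspond to the function in Theorem 1(i). The positive measure

$$\tilde\pi_u=\{1-(1+u^2)^{-x}\}\,\pi+(1+u^2)^{-x}\,\tilde\pi$$

is carried by $[\sigma',\infty)$. Let $\rho$ be the image of $\sigma(x-\sigma)^{-1}\tilde\pi_u(dx)$ under $a=x-\sigma$. It is a finite measure on $(0,\infty)$. Put $\psi_u(w)=\int\{1-(1+w)^{-a}\}\rho(da)$. As in (6),

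$$\sigma w^{\sigma-1}-\psi_u'(w)=\sigma(1+w)^{\sigma-1}R\big(u^2+(1+u^2)w\big).\tag{13}$$

Let $u$ be small and $|w-u|\le u+u^2/4$. The argument of $R$ in (13) then lies in the disc with diameter $[u^2/2,\,2u+2u^2]$. Its real part is at least $u^2/2$, and the real part of its reciprocal is at least $1/(2u)-1/2$. By Lemma 2, the right side of (13) is analytic for these $w$ and bounded by $Cu^{-4}e^{-\varepsilon/(2u)}$.

For $u/2\le y\le u$ and $j\ge1$ define

$$q_j(y)=(-1)^{j-1}\frac{y^j}{j!}\psi_u^{(j)}(y)=\frac{y^j}{j!}\int(a)_j(1+y)^{-a-j}\rho(da).$$

Then $\sum_jq_j(y)=\psi_u(y)$. The same derivatives of $w^\sigma$ give $y^\sigma s_j$. Cauchy's estimate for (13) on the disc $|w-y|\le y+u^2/4$ yields

$$\Big|\frac{q_j(y)}{y^\sigma s_j}-1\Big|\le Cu^{-4}e^{-\varepsilon/(2u)}\,j^\sigma(1+u/4)^{-j}\le Cu^{-5}e^{-\varepsilon/(2u)}.$$

So $\tilde s_j(y)=q_j(y)/\psi_u(y)$ satisfies $|\log(\tilde s_j(y)/s_j)|\le\eta$. We take $\tilde s_j=\tilde s_j(u)$.

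Now let $\alpha=\sum_{i=1}^ma_i\delta_{Y_i}$, where the $Y_i$ are i.i.d. $G$ and independent of $(m,a_1,\dots,a_m)$. Give the latter variables, for $m\ge1$, the measure

$$H_y=\frac{\Gamma(m+\beta)}{m!\,|\rho|^{m+\beta}}\;(|\alpha|)_n\,(1+y)^{-|\alpha|-n}\prod_{i=1}^m\rho(da_i).$$

Under $\mathcal D(\alpha)$, a given partition with block sizes $n_1,\dots,n_k$ has probability $(|\alpha|)_n^{-1}\sum\prod_l(a_{i_l})_{n_l}$, the sum being over distinct $i_1,\dots,i_k$. Its integral with respect to $H_y$ is

$$\sum_{m\ge k}\frac{\Gamma(m+\beta)\,\{|\rho|-\psi_u(y)\}^{m-k}}{(m-k)!\,|\rho|^{m+\beta}}\prod_l\frac{n_l!\,q_{n_l}(y)}{y^{n_l}}
=\frac{\Gamma(k+\beta)}{y^{n}\psi_u(y)^{\beta}}\prod_ln_l!\,\tilde s_{n_l}(y).\tag{14}$$

Summing over partitions shows that $H_y$ has finite total mass $Z(y)$. Under the mixing law $H=H_u/Z(u)$, the partition has the law (3) with $\tilde s$ in place of $s$. Its density with respect to the Pitman–Yor law is $e^\ell/E_{\mathcal Q_0}e^\ell$. The distance between the two laws is therefore at most $E_{\mathcal Q_0}|e^\ell-1|$.

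Finally we bound $|\alpha|$. Take $y=(1-\delta)u$. Since $\eta\to0$ and $1\le\psi_u(u)/\psi_u(y)\le2$, formula (14) gives

$$E_H\Big(\frac{1+u}{1+y}\Big)^{|\alpha|+n}=\frac{Z(y)}{Z(u)}=(1-\delta)^{-n}e^{o(n)}.$$

Also $M\log\{(1+u)/(1+y)\}\sim\delta(1+\delta)n$, and $\delta(1+\delta)>-\log(1-\delta)$. Markov's inequality gives $H(|\alpha|>M)\le e^{-cn}$. Conditioning $H$ on $|\alpha|\le M$ produces the required $\Pi$. ∎

**Theorem 3.** *Let $\mathcal Q$ be absolutely continuous with respect to the Pitman–Yor prior $\mathcal Q_0$. If $\kappa>\kappa_\sigma$, then $\Delta_{\mathcal Q}(n,\kappa n\log n)\to0$.*

**Proof.** First let $\mathcal Q=\mathcal Q_0$. Choose $\varepsilon<4\tau_\sigma$ and small $\delta,\gamma>0$ with $\varepsilon\kappa/\{2(1+\delta)\}>\sigma/2+3\gamma$. In Proposition 2 we then have $\eta\le n^{-\sigma/2-3\gamma}$ for large $n$.

Let $\Pr_s$ and $\Pr_{\tilde s}$ make $n_1,n_2,\dots$ i.i.d. with laws $s$ and $\tilde s$. Let $C_k$ be the event that $n_1+\dots+n_k=n$ and $|\ell|>n^{-\gamma}$. By (4),

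$$E_{\mathcal Q_0}|e^\ell-1|\le2n^{-\gamma}+n^C\sum_{k\le n}\{\Pr\nolimits_s(C_k)+\Pr\nolimits_{\tilde s}(C_k)\}.$$

If $k>n^{\sigma+\gamma}$, each probability is at most $(1-cn^{-\sigma})^k\le\exp(-cn^\gamma)$, because no $n_l$ may exceed $n$.

If $k\le n^{\sigma+\gamma}$, then $k\eta^2\le n^{-5\gamma}$. Each summand $\xi$ of $\ell$ is bounded by $\eta$. Its mean is $O(\eta^2)$ under either law, since $E_se^\xi=E_{\tilde s}e^{-\xi}=1$. Hoeffding's inequality bounds each probability by $2\exp(-cn^{3\gamma})$. Thus the right side of (12) tends to zero.

For general $\mathcal Q$, approximate $d\mathcal Q/d\mathcal Q_0$ in $L^1$ by a bounded density $g$, and put $f=E_{\mathcal Q_0}[g(P)\mid X_1,\dots,X_m]$. As $P$ is a.s. a function of the whole sequence, $f\to g(P)$ in $L^1$ when $m\to\infty$. So for a fixed large $m$, the prior $(\mathcal Q_0)_f$ is as close to $\mathcal Q$ in total variation as we wish.

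Take $\kappa'\in(\kappa_\sigma,\kappa)$. The first part gives $\Pi\in\mathrm{MDP}(\kappa'(n+m)\log(n+m))$ with $\|\Pi^{(n+m)}-\mathcal Q_0^{(n+m)}\|\to0$. For any event $A$,

$$\Pi_f^{(n)}(A)=E_\Pi\big[f(X_1,\dots,X_m)\,1_A(X_{m+1},\dots,X_{m+n})\big]/E_\Pi f.$$

Since $f$ is bounded, $\|\Pi_f^{(n)}-(\mathcal Q_0)_f^{(n)}\|\to0$. Finally, $\Pi_f\in\mathrm{MDP}(\kappa n\log n)$ for large $n$. ∎

The two propositions also determine the rate beyond the threshold.

**Theorem 4.** *If $M/(n\log n)\to\infty$ and $M/n^2\to0$, then*

$$\Delta_{\mathcal Q_0}(n,M)=\exp\{-(2\tau_\sigma+o(1))M/n\}.$$

**Proof.** Since $|\ell|\le n\eta$, Proposition 2 bounds the error by

$$e^{n\eta}-1+e^{-cn}=\exp\Big\{-\Big(\frac{\varepsilon}{2(1+\delta)}+o(1)\Big)\frac Mn\Big\}.$$

Let $\varepsilon\uparrow4\tau_\sigma$ and $\delta\downarrow0$.

For the lower bound, let $V\sim\mathrm{Beta}(1-\sigma,\theta+\sigma)$. Then $\Psi_{\mathcal Q_0}(w)=E[(1-e^{-wMV})/V]\sim C(wM)^\sigma$. So Proposition 1 applies to $\mathcal Q_0$ and any sequence $\Pi_n\in\mathrm{MDP}(M)$. Moreover,

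$$|E_{\mathcal Q_0}T-E_{\Pi_n}T|_\delta\le n\delta^{-1}\|\mathcal Q_0^{(n)}-\Pi_n^{(n)}\|.$$

As $\log n=o(M/n)$, the result follows on letting $\delta\downarrow0$. ∎

**Theorem 5.** *There are constants $c,C>0$, depending only on $\sigma$ and $\theta$, such that for all large $n$,*

(i) $\Delta_{\mathcal Q_0}(n,cn^2)>0$;

(ii) *some $\Pi^*\in\mathrm{MDP}(Cn^2)$ satisfies $\Pi^{*(n)}=\mathcal Q_0^{(n)}$.*

**Proof.** If (i) failed, there would be increasing $n_i\ge i^2$ with $\Delta_{\mathcal Q_0}(n_i,n_i^2/i)=0$, contrary to Theorem 4.

For (ii), let $\Lambda$ and $\Lambda'$ be the unordered block sizes of $X_1,\dots,X_n$ and of $X_{n+1},\dots,X_{2n}$. Their joint law under $\mathcal Q_0$ is a symmetric matrix $J$ of order at most $2^n$. Its marginal $p=J\mathbf 1$ has all entries at least $e^{-Cn}$, by (4). We first show that the least eigenvalue of $J$ is at least $e^{-Cn}$.

For a partition $\nu$ of $\{1,\dots,r\}$, let $N_\nu(t)$ count the $r$-tuples of distinct indices in $\{1,\dots,t\}$ whose observations have the pattern of ties $\nu$. For $r=0$ the count is 1. Petrov [11, Lemma 3.3(2) of the arXiv version] shows that

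$$E_{\mathcal Q_0}[N_\nu(t+1)\mid X_1,\dots,X_t]-\frac{\theta+t+r}{\theta+t}\,N_\nu(t)$$

is a linear combination, with nonrandom coefficients, of counts $N_{\nu'}(t)$ of patterns of length $r-1$.

Let $\mathcal V_r$ be the span of the $N_\nu(n)$ of length at most $r$. Then $\mathcal V_n$ consists of all functions of $\Lambda$. Iterating Petrov's identity gives, for $t\ge n$,

$$E_{\mathcal Q_0}[N_\nu(t)\mid\Lambda]\equiv\frac{(\theta+t)_r}{(\theta+n)_r}\,N_\nu(n)\pmod{\mathcal V_{r-1}}.$$

Multiply by $n^{\downarrow r}/t^r$ and let $t\to\infty$. By exchangeability the left side tends to $SN_\nu(n)$, where $Sg=E_{\mathcal Q_0}[g(\Lambda')\mid\Lambda]$. Thus $S$ is triangular, and its eigenvalues are among the numbers

$$\frac{n^{\downarrow r}}{(\theta+n)_r}\ge\frac{n!}{(|\theta|+2n)^n}\ge e^{-Cn},\qquad0\le r\le n.$$

The operator $S$ is self-adjoint in $L^2(p)$, and $g^{\mathsf T}Jg=\langle g,Sg\rangle_p$. This proves the claim about $J$.

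Next apply Proposition 2 with sample size $Ln$ and mass $(Ln)^2$, where $L\ge2$ is an integer. Using $|\ell|\le Ln\eta$, we obtain a $G$-labelled $\Pi\in\mathrm{MDP}(L^2n^2)$ with error at most $e^{-cLn}$, where $c$ does not depend on $L$. Let $\tilde J$ be the symmetric matrix giving the law of $(\Lambda,\Lambda')$ under $\Pi$. Its entries differ from those of $J$ by at most $e^{-cLn}$. For a large fixed $L$, it is therefore invertible, and the vector

$$f=\tilde J^{-1}p=\mathbf 1+\tilde J^{-1}(J-\tilde J)\mathbf 1$$

has positive entries.

Put $\Pi^*=\Pi_{f(\Lambda)}$. This prior is $G$-labelled and lies in $\mathrm{MDP}(L^2n^2+n)$. Under it the block sizes of $n$ observations have the law $\tilde Jf=p$. By exchangeability, $\Pi^{*(n)}=\mathcal Q_0^{(n)}$. ∎

## 5. Consequences and limitations of the main results

The normalized generalized gamma priors of index $\sigma$ arise by exponential tilting of a stable process. They are therefore absolutely continuous with respect to $\mathcal Q_0$ with $\theta=0$. By Theorems 2 and 3, when the base is nonatomic they all have the threshold $\kappa_\sigma n\log n$. For the normalized inverse Gaussian prior this is about $0.146\,n\log n$.

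The mixtures in Theorem 3 also approximate in the sense of [4]. For every fixed sample size their sampling laws converge in total variation, so the priors converge weakly. For the same reason $(P(B_1),\dots,P(B_k))$ converges in law for arbitrary Borel sets. In any prediction problem involving at most $n$ observations, with loss in $[0,1]$, a Bayes rule for $\Pi$ has Bayes risk under $\mathcal Q$ within $2\|\mathcal Q^{(n)}-\Pi^{(n)}\|$ of the minimum.

An unbounded hyperprior on the mass does not evade Theorem 2. For $\mathcal Q$ and $\kappa$ as in that theorem, (11) shows that any MDP with mixing law $H$ satisfies

$$\|\mathcal Q^{(n)}-\Pi^{(n)}\|\ge H\{|\alpha|\le\kappa n\log n\}-o(1),$$

uniformly in $H$.

We can now assess the efficiency of the mixture $\Pi_M=\int\mathcal D(MP)\mathcal Q(dP)$ of [4]. In its Pólya urn, all $n$ draws come afresh from $P$ with probability $M^n/(M)_n$. Its error is therefore at most $1-M^n/(M)_n$, whatever the prior. Conversely, every member of $\mathrm{MDP}(M)$ produces a tie with at least this last probability. So for a prior on continuous distributions $\Pi_M$ is exactly optimal, and the error tends to zero if and only if $M/n^2\to\infty$.

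For the Pitman–Yor prior the same mixture is far from optimal. It multiplies $\Pr(X_1\ne X_2)$ by $M/(M+1)$, so that for $n\ge2$

$$\|\mathcal Q_0^{(n)}-\Pi_M^{(n)}\|\ge\frac{\theta+\sigma}{(\theta+1)(M+1)}.$$

At $M=n^{3/2}$, for example, its error is at least of order $n^{-3/2}$, while the best mixture has error $\exp\{-(2\tau_\sigma+o(1))\sqrt n\}$.

The mixtures constructed here depend on $n$ and have randomly located atoms in their parameters, so they are not finite mixtures. We make no claim about their computational cost. We have not determined the behavior at $\kappa=\kappa_\sigma$ or the best constants in Theorem 5. For a power-law prior that is not absolutely continuous with respect to a Pitman–Yor prior, only the lower bound of Theorem 2 is asserted at the scale $n\log n$.
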